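\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sch}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The Exact Dimension-Free Minimax Error of Federated Subgradient Methods under Fixed Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this letter, we determine how accurately a sum of convex Lipschitz functions, held by different clients, can be minimized under a given schedule of subgradient evaluations and messages. The schedule is fixed in advance and evaluates each function sequentially, but is otherwise arbitrary. Message sizes are unrestricted. As the dimension grows, the minimax error over all methods, including randomized ones, converges to the value of an explicit semidefinite program. The dual program yields linear methods that approach this value in every dimension. For periodic schedules with bounded delays, we find the leading term of the error with its exact constant, and hence the exact asymptotic cost of slow clients. For a server with clients of known constant speeds, an explicit asynchronous incremental method attains this constant. Given function values and the proximal map of a strongly convex outer-level objective, it also solves the bilevel problem, with an inner-level error of optimal order and an outer-level value no larger than the optimal one.
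\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) \cite{MM17} trains a common model on data that remain with their owners. The designer of such a system often has little control over its timing. Clients hold different amounts of data, compute at different speeds, go offline, and receive messages late. A basic question is therefore what accuracy a given pattern of computation and communication permits, and which method achieves it.

\subsection{Problem and Existing Methods}

We study this question for the bilevel problem
\begin{equation}\tag{$P^H_F$}\label{problem}
\begin{aligned}
&\text{minimize} && H(x)\\
&\text{subject to} && x\in\argmin\nolimits_{y\in X}F(y),
\end{aligned}
\end{equation}
and above all for its inner-level objective
\[
F:=\sum_{j=1}^m f_j=\sum_{i=1}^S\sum_{j\in J_i}f_j .
\]
Client $i$ holds the $I_i:=|J_i|\ge1$ functions indexed by $J_i$, and a server holds $H$.

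\begin{assumption}\label{ass1}
(i) Each $f_j:\R^n\to\R$ is convex and $L_j$-Lipschitz, with known $L_j>0$.
(ii) $H:\R^n\to\R$ is $\mu$-strongly convex with $\mu>0$, and $X$ is nonempty, compact, and convex.
\end{assumption}

We write $x_H^*$ for the solution of (\ref{problem}), and set $F^*:=F(x_H^*)$, $H^*:=H(x_H^*)$, and $L:=\sum_jL_j$.

Our starting point is the federated incremental subgradient method (FISM) of Boontawee, Prangprakhon, and Nimana \cite{BPN26}, which builds on \cite{NB01,AY19}. In each round, every client makes one incremental pass over its data, and the server averages the results. They prove convergence to $x_H^*$ and an inner-level error $\mathcal O(K^{-1/2+\epsilon})$ after $K$ rounds. They also observe that $S$ clients can shorten a round by a factor of $S$, while the slowest client holds up all the others, and they propose asynchronous communication for future work. Their analysis leaves open how much accuracy parallel clients buy and how much a slow client must cost. For smooth problems, Ebrahimi \emph{et al.} \cite{EQCY} need $\mathcal O(\varepsilon^{-3})$ rounds to bound both errors by $\varepsilon$. In the centralized setting, Zhang \emph{et al.} \cite{ZCXZ24} obtain rates that are optimal up to logarithms.

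For a single $L$-Lipschitz function with a minimizer of norm at most $R$, the dimension-free minimax error after $N$ evaluations is exactly $LR/\sqrt{N+1}$ \cite{NY83,DT16}. For sums, the results we know concern particular schedules and hold up to constants or logarithms. They cover shuffled passes \cite{KLMS22,LZ25}, sequential proximal oracles \cite{WS16}, and synchronous networks \cite{SBBLM18,LLZ20}. The graph oracle model of \cite{WWSMS18} allows any dependency graph, but all its nodes sample the same objective. Optimal running times for stochastic problems with unequal workers are studied in \cite{TR23,TR24}, where the methods for heterogeneous data gather a gradient from every worker in each iteration. Finally, semidefinite programming can bound the worst case of a \emph{given} decentralized method \cite{CH23}, but optimizing over methods generally leads to a nonconvex problem \cite{DVR24}.

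\subsection{Contributions}

The main contribution of this letter is Theorem~\ref{main}. For every fixed schedule that evaluates each function sequentially, it identifies the dimension-free minimax error with the value of one semidefinite program. Local passes, unequal speeds, absences, delays, and network topology are all covered, with no loss in the constant. The theorem also shows that function values, nonlinear updates, and randomized query points do not improve this error.

We then evaluate the program. After $K$ periods of a periodic schedule with bounded delays, its value is asymptotic to $\Lambda R/\sqrt K$, where $\Lambda$ is determined by the cycles of the schedule (Theorem~\ref{periodic}). For instance, let client $i$ hold $I_i$ functions with constant $\ell_i$ and spend time $t_i$ on each evaluation. The best error at time $T$ is then asymptotic to
\begin{equation}\label{straggler}
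R\sum_{i=1}^S I_i\ell_i\sqrt{t_i/T},
\end{equation}
so each client is charged only for its own speed. Theorem~\ref{series} treats schedules whose pattern changes finitely many times.

Lastly, we give an explicit method that attains (\ref{straggler}) while exchanging one vector in each direction per pass (Theorem~\ref{explicit}). With the proximal map of $H$ and logarithmically many values of $F$, it returns $\hat x$ with $F(\hat x)-F^*$ of optimal order and $H(\hat x)\le H^*$ (Theorem~\ref{bilevel}).

Several ingredients come from earlier work. For one function, Drori and Taylor \cite{DT20} derive methods from the multipliers of orthogonality constraints. Our hard instances use the maxima of affine functions of \cite{NY83} and random rotations as in \cite{WS16,WWSMS18}. The new element is the pair of conditions (\ref{c})--(\ref{d}) below, which makes the two bounds meet for sums on partial orders. The optimality of linear rules parallels a theorem of Ho and Chu on partially nested teams \cite{HC72}.

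\emph{Notations:} We write $[s]:=\{1,\dots,s\}$. The norm is Euclidean, $P_X$ is the metric projection onto $X$, and $\partial f$ is the subdifferential of $f$. A \emph{chain} is a totally ordered subset of a partial order. The relation $a\sim b$ means $a/b\to1$.

\section{Optimal Method for a Given Schedule}\label{sec2}

This section and the next concern the unconstrained minimization of $F$. The set $X$ and the function $H$ return in Section~\ref{sec4}.

A \emph{schedule} $\Sch$ consists of a finite set $V$ of \emph{calls}, a label $j(v)\in[m]$ for each call, and a strict partial order $\prec$ on $V$. Call $v$ returns the value and a subgradient of $f_{j(v)}$ at a point $x_v$. The relation $v'\prec v$ means that the answer to $v'$ can reach the client performing $v$, directly or through relays, before $v$ starts. We put $N:=|V|$.

\begin{assumption}\label{ass2}
For each $j\in[m]$, the set $V_j:=\{v\in V:j(v)=j\}$ is a chain.
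\end{assumption}

This holds whenever each function is stored on one client and each client makes one call at a time.

A \emph{method} chooses $x_v$ as a Borel function of a shared random seed and the answers to the calls $v'\prec v$. Its output $\hat x$ is a Borel function of the seed and all the answers. An \emph{instance} consists of functions satisfying Assumption~\ref{ass1}(i), with Borel selections of their subgradients, such that $F$ has a minimizer of norm at most $R>0$. The minimax error in $\R^n$ is
\[
\err_n(\Sch):=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E\big[F(\hat x)-\min F\big].
\]

Let $\E(\Sch)$ be the maximum of $\sum_jc_j$ over real numbers $c_j$ and vectors $u$, $g_v$ ($v\in V$), $p_j$ ($j\in[m]$) in a real Hilbert space, subject to
\begin{subequations}\label{sdp}
\begin{align}
&\|u\|\le R,\quad \|g_v\|\le L_{j(v)},\quad \|p_j\|\le L_j,\label{a}\\
&\ip{g_v}{u}\ge c_{j(v)},\quad \ip{p_j}{u}\ge c_j,\label{b}\\
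&\ip{g_v-p_{j(v)}}{g_{v'}}=0\quad\text{whenever }v'\prec v,\label{c}\\
&\ip{p_1+\dots+p_m}{g_v}=0\quad\text{for all }v\in V.\label{d}
\end{align}
\end{subequations}
This is a semidefinite program in the Gram matrix $\Gamma$ of the vectors, which has order $N+m+1$. One may read $g_v$ as the answer to call $v$, $p_j$ as a subgradient of $f_j$ at the output, and $-u$ as a minimizer. Condition (\ref{c}) says that $g_v$ and $p_{j(v)}$ agree in every direction known when $v$ starts.

To describe the method, let $\mathcal W$ be the set of triples $(w,A,B)$ of the following form. The weights $w_v$ ($v\in V$) and $\bar w_j$ ($j\in[m]$) are positive, with $\bar w_j+\sum_{v\in V_j}w_v=1$ for each $j$. The coefficients $A_{vv'}$ ($v'\prec v$) and $B_v$ are real. Define
\begin{align*}
\mathcal L(\Gamma;w,A,B):={}&\sum_vw_v\ip{g_v}{u}+\sum_j\bar w_j\ip{p_j}{u}\\
&+\sum_{v'\prec v}A_{vv'}\ip{g_v-p_{j(v)}}{g_{v'}}\\
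&+\sum_vB_v\ip{p_1+\dots+p_m}{g_v}.
\end{align*}
Let $\mathcal G$ be the compact convex set of Gram matrices satisfying (\ref{a}).

\begin{algorithm}[H]
\caption{Linear Method for the Schedule $\Sch$}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{Input:} $\varepsilon>0$ and $(w,A,B)\in\mathcal W$ with
$\max_{\Gamma\in\mathcal G}\mathcal L(\Gamma;w,A,B)\le\E(\Sch)+\varepsilon$.
\For{each call $v$, at its scheduled time}
\State $x_v=w_v^{-1}\sum_{v'\prec v}A_{vv'}g_{v'}$.
\State Obtain $g_v\in\partial f_{j(v)}(x_v)$.
\EndFor
\State \textbf{Output:} $\hat x=\sum_vB_vg_v$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
The input depends only on $\Sch$, $R$, $\varepsilon$, and the $L_j$, and it can be found by convex optimization. Let $C(w,A,B)$ be the symmetric matrix of the linear form $\mathcal L(\cdot;w,A,B)$. One minimizes $\operatorname{tr}(Z\bar\Gamma)$ over $(w,A,B)\in\mathcal W$ and diagonal $Z\succeq0$ with $Z\succeq C(w,A,B)$. Here $\bar\Gamma$ is the diagonal matrix of the squared bounds in (\ref{a}). This is exact by semidefinite duality, since $\mathcal G$ has an interior point.
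\end{rem}

We begin with the upper bound.

\begin{lemma}\label{upper}
For every $\varepsilon>0$, an input of Algorithm~\ref{alg1} exists. Under Assumption~\ref{ass1}(i), in every dimension, the output satisfies $F(\hat x)-F(x)\le\E(\Sch)+\varepsilon$ whenever $\|x\|\le R$.
\end{lemma}

\begin{proof}
Fix $\Gamma\in\mathcal G$. If (\ref{c}) or (\ref{d}) fails, then $\inf_{\mathcal W}\mathcal L=-\infty$. Otherwise, $\inf_{\mathcal W}\mathcal L$ is the largest value of $\sum_jc_j$ allowed by (\ref{b}). Hence $\max_{\mathcal G}\inf_{\mathcal W}\mathcal L=\E(\Sch)$. A bilinear function on two finite-dimensional convex sets, one of them compact, satisfies the minimax equality \cite{S58}. Thus $\inf_{\mathcal W}\max_{\mathcal G}\mathcal L=\E(\Sch)$, and an input exists.

Now run the algorithm, pick $p_j\in\partial f_j(\hat x)$, and put $u:=-x$. For $v\in V_j$, the subgradient inequalities at $\hat x$ and $x_v$ give
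\begin{align*}
f_j(\hat x)-f_j(x)&\le\ip{p_j}{\hat x-x_v}+\ip{g_v}{x_v-x}\\
&=\ip{g_v}{u}+\ip{g_v-p_j}{x_v}+\ip{p_j}{\hat x}.
\end{align*}
We also have $f_j(\hat x)-f_j(x)\le\ip{p_j}{u}+\ip{p_j}{\hat x}$. Multiply these inequalities by $w_v$ and $\bar w_j$, respectively, and add them all. By the definitions of $x_v$ and $\hat x$, we obtain $F(\hat x)-F(x)\le\mathcal L(\Gamma;w,A,B)$, where $\Gamma$ is the Gram matrix of $u$, $(g_v)$, and $(p_j)$. This matrix lies in $\mathcal G$, which proves the bound.
\end{proof}

The next lemma turns any feasible point of (\ref{sdp}) into instances that are hard for all methods.

\begin{lemma}\label{lower}
Under Assumption~\ref{ass2}, $\liminf_{n\to\infty}\err_n(\Sch)\ge\E(\Sch)$.
\end{lemma}

\begin{proof}
We may assume $\E(\Sch)>0$. Put $d:=N+m+1$, and fix $\theta\in(0,1)$ and $\delta>0$ with $d\delta<(1-\theta)\E(\Sch)$. Take an optimal point of (\ref{sdp}) in $\R^d\subset\R^n$, where $n>d$, and multiply all $g_v$, $p_j$, and $c_j$ by $1-\theta$. The point remains feasible, and now $\sum_jc_j=(1-\theta)\E(\Sch)$.

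\emph{The instance.} Put $N_j:=|V_j|$. List the vectors $g_v$, $v\in V_j$, in the order $\prec$ as $g_{j,1},\dots,g_{j,N_j}$, and put $g_{j,N_j+1}:=p_j$. For an orthogonal $n\times n$ matrix $U$, define
\begin{align*}
\varphi_j(x)&:=L_j\max\{\|x\|-R,0\}-c_j,\\
f_j(x)&:=\max\Big\{\varphi_j(x),\ \max_{k\in[N_j+1]}\big(\ip{Ug_{j,k}}{x}-k\delta\big)\Big\}.
\end{align*}
The oracle returns a subgradient of the first piece that attains the maximum. The piece $\varphi_j$ comes first, and its subgradient is chosen with least norm.

Each $f_j$ is convex, $L_j$-Lipschitz, and at least $-c_j$. By (\ref{b}), it equals $-c_j$ at $-Uu$. So we have an instance, and $\min F=-\sum_jc_j$. Put $\bar R:=2R/\theta$. Since $c_j\le L_jR$,
\begin{equation}\label{far}
\varphi_j(x)\ge(1-\theta)L_j\|x\|\quad\text{for }\|x\|>\bar R.
\end{equation}
At such points $\varphi_j$ is positive and exceeds all the affine pieces.

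\emph{A truncated run.} Fix a method, and draw $U$ from the Haar measure independently of its seed. In the truncated run, the $k$th call of $V_j$ is answered by the same rule, but using only $\varphi_j$ and the first $k$ affine pieces. By Assumption~\ref{ass2} and induction along $\prec$, the query $x_v$ of this run is a function of the seed and the restriction of $U$ to
\[
E_v:=\operatorname{span}\{g_{v'}:v'\prec v\}.
\]
Likewise, $\hat x$ is a function of the seed and the restriction of $U$ to $E:=\operatorname{span}\{g_v:v\in V\}$.

Consider the following pairs $(z,x)$, of which there are at most $N^2+1$:
\begin{itemize}
\item $z=g_{j,l}-g_{j,k}$ and $x=x_v$, where $v$ is the $k$th call of $V_j$ and $k<l\le N_j+1$;
\item $z=\sum_jp_j$ and $x=\hat x$.
\end{itemize}
In the first case, the spaces $E_v$ increase along $V_j$, so (\ref{c}) makes both $g_{j,l}-p_j$ and $g_{j,k}-p_j$ orthogonal to $E_v$. Hence $z\perp E_v$. In the second case, $z\perp E$ by (\ref{d}).

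Condition on the seed and on the restriction of $U$ to the corresponding space. Then $x$ is fixed, while $Uz$ is uniform on a sphere of radius $\|z\|\le2L$ in a subspace of dimension at least $n-d$. By Chebyshev's inequality and a union bound, outside an event of probability at most
\[
\pi_n:=\frac{4(N^2+1)L^2\bar R^2}{\delta^2(n-d)},
\]
every pair satisfies $\|x\|>\bar R$ or $|\ip{Uz}{x}|\le\delta$.

\emph{The true run.} Suppose that this holds for every pair, and let $v$ be the $k$th call of $V_j$. At $x_v$, each omitted piece is at most $\varphi_j$, by (\ref{far}), or at most the $k$th affine piece, because its offset is lower by at least $\delta$. The true and truncated answers therefore agree at $x_v$. By induction, the two runs coincide.

If $\|\hat x\|\le\bar R$, the last affine pieces give
\[
F(\hat x)\ge\ip{U\textstyle\sum_jp_j}{\hat x}-(N+m)\delta\ge-d\delta .
\]
Otherwise, $F(\hat x)\ge0$ by (\ref{far}). The error is always nonnegative, so its mean over $U$ and the seed is at least
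\[
(1-\pi_n)\big((1-\theta)\E(\Sch)-d\delta\big).
\]
This quantity does not depend on the method, and so it bounds $\err_n(\Sch)$ from below. Let $n\to\infty$, and then let $\delta\to0$ and $\theta\to0$.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{main}
Let $\Sch$ be any schedule satisfying Assumption~\ref{ass2}. Then
\[
\sup_{n\ge1}\err_n(\Sch)=\lim_{n\to\infty}\err_n(\Sch)=\E(\Sch).
\]
For each $\varepsilon>0$, the error $\E(\Sch)+\varepsilon$ is guaranteed in every dimension by Algorithm~\ref{alg1}, which is deterministic, linear in the subgradients, and uses no function values.
\end{theorem}

\begin{proof}
Lemma~\ref{upper} gives the last assertion, and hence $\err_n(\Sch)\le\E(\Sch)$ for all $n$. Lemma~\ref{lower} gives the reverse inequality in the limit.
\end{proof}

\begin{rem}\label{constr}
For $m=1$, conditions (\ref{c}) and (\ref{d}) make $N+1$ vectors mutually orthogonal, and we recover $LR/\sqrt{N+1}$.

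A closed convex constraint $X\ni0$ known to the clients costs at most a factor of $2$, provided that $F$ has a minimizer over $X$ of norm at most $R$. Indeed, one can apply Lemma~\ref{upper} to the functions $f_j+L_j\dist(\cdot,X)$ and output $P_X\hat x$. The lower bound remains valid when $X$ is the ball of radius $R$ centered at $0$.
\end{rem}

\section{Periodic Schedules}\label{sec3}

\subsection{The Leading Constant}

A \emph{periodic schedule} has calls $(\alpha,k)$, where the type $\alpha$ ranges over a finite set and $k\in\mathbb Z$ is the period. The label $j(\alpha)$ depends only on the type, every label occurs, and Assumption~\ref{ass2} holds. The order is invariant under shifts of $k$, and $(\alpha,k)\prec(\beta,l)$ implies $k\le l$. Delays are bounded by an integer $D\ge1$, meaning that $(\alpha,k)\prec(\beta,l)$ whenever $l\ge k+D$. We write $\Sch_K$ for the restriction to periods $1,\dots,K$.

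A \emph{cycle of duration} $M\ge1$ is a sequence of calls with
\[
(\alpha_1,k_1)\prec\dots\prec(\alpha_r,k_r)\prec(\alpha_1,k_1+M).
\]
We call $y\in[0,\infty)^m$ \emph{admissible} if $\sum_{s=1}^ry_{j(\alpha_s)}^2\le M$ for every cycle, and define
\begin{equation}\label{Lambda}
\Lambda:=\max\Big\{\sum\nolimits_jL_jy_j:\ y\text{ is admissible}\Big\}.
\end{equation}
Since $(\alpha,k)\prec(\alpha,k+1)$, admissible vectors satisfy $y_j\le1$. The ratio $r/M$ is bounded over all cycles, so $\Lambda>0$.

By Theorem~\ref{main}, we can bound the minimax error from above by a geometric argument, without designing a method.

\begin{lemma}\label{geom}
Let vectors $g_v$ and $p_j$ for $\Sch_K$ satisfy their bounds in (\ref{a}), together with (\ref{c}) and (\ref{d}). If $\ip{g_v}{u}\ge c_{j(v)}$ for all $v$, then
\[
\sum\nolimits_jc_j\le\Big(\frac{\Lambda}{\sqrt K}+\frac{DL}{K}\Big)\|u\|.
\]
\end{lemma}

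\begin{proof}
The case $u=0$ is immediate, so we may assume $\|u\|=1$. Let $\Pi_v$ and $\Pi_v^+$ be the orthogonal projections onto $E_v$ and $E_v+\R g_v$. Put $\xi_v:=\|(\Pi_v^+-\Pi_v)u\|$. By (\ref{c}), $\Pi_vg_v=\Pi_vp_j$ for $v\in V_j$, and hence
\begin{equation}\label{split}
c_j\le\ip{g_v}{u}\le\ip{\Pi_vp_j}{u}+L_j\xi_v .
\end{equation}

Along a chain, the projections $\Pi_v^+-\Pi_v$ have orthogonal ranges, so the numbers $\xi_v^2$ sum to at most $1$. Put $Y_\alpha:=\sum_{k=1}^K\xi_{(\alpha,k)}^2$. Extend a cycle periodically to an infinite chain, and shift this chain by $0,\dots,M-1$ periods. For each $s$, the copies of the $s$th call cover every period exactly once. Adding the bounds for these $M$ chains gives $\sum_sY_{\alpha_s}\le M$.

For each $j$, choose a type $\beta_j$ with label $j$ that minimizes $Y_\alpha$. The vector $(\sqrt{Y_{\beta_j}})_j$ is then admissible. By the Cauchy--Schwarz inequality,
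\begin{equation}\label{first}
\sum_jL_j\sum_{k=1}^K\xi_{(\beta_j,k)}\le\sqrt K\sum_jL_j\sqrt{Y_{\beta_j}}\le\Lambda\sqrt K .
\end{equation}

Next, let $Q_k$ be the projection onto the span of the $g_v$ from periods at most $k$, with $Q_k=0$ for $k\le0$. Put $\Delta_k:=Q_k-Q_{k-D}$. For $v=(\beta_j,k)$ we have $Q_{k-D}\preceq\Pi_v\preceq Q_k$, so
\[
\ip{\Pi_vp_j}{u}\le\ip{Q_{k-D}p_j}{u}+\|\Delta_kp_j\|\,\|\Delta_ku\| .
\]
By (\ref{d}), the first terms on the right sum to zero over $j$. Also, $\sum_k\|\Delta_kz\|^2\le D\|z\|^2$ for every $z$, so the second terms sum over $k$ to at most $DL_j$. Summing (\ref{split}) over all calls $(\beta_j,k)$ and using (\ref{first}) yields $K\sum_jc_j\le DL+\Lambda\sqrt K$.
\end{proof}

\begin{theorem}\label{periodic}
For every periodic schedule with delay bound $D$ and every $K\ge1$,
\[
\frac{\Lambda R}{\sqrt{K+D}}\le\E(\Sch_K)\le\frac{\Lambda R}{\sqrt K}+\frac{DLR}{K}.
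\]
In particular, $\E(\Sch_K)\sim\Lambda R/\sqrt K$ as $K\to\infty$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{geom}. For the lower bound, let $y$ attain (\ref{Lambda}), and give call $v$ the length $y_{j(v)}^2$. Every chain in $\Sch_K$ forms a cycle of duration $K+D-1$, so its total length is at most $\bar d:=K+D-1$. Let $d_v$ be the largest total length of a chain strictly below $v$. Then $d_v+y_{j(v)}^2\le\bar d$, and $d_{v'}+y_{j(v')}^2\le d_v$ when $v'\prec v$.

In the space of square-integrable functions on $[0,K+D]$, let $u$ be the constant $R/\sqrt{K+D}$. For $v\in V_j$, put
\[
g_v:=\frac{L_j}{y_j}\mathbf 1_{[d_v,\,d_v+y_j^2]},\qquad
p_j:=\frac{L_j}{y_j}\mathbf 1_{[\bar d,\,\bar d+y_j^2]},
\]
or take these vectors to be zero if $y_j=0$. Comparable calls have orthogonal vectors, and every $p_j$ is orthogonal to every $g_v$. Thus (\ref{sdp}) holds with $c_j=L_jy_jR/\sqrt{K+D}$, with equality in (\ref{b}).
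\end{proof}

When the pattern changes over time, the inverse squares of the errors add asymptotically.

\begin{theorem}\label{series}
Fix $r$ periodic schedules for the same functions, with constants $\Lambda^{(a)}$ and delay bounds $D_a$, $a\in[r]$. Let $\Sch$ consist of $r$ phases, where phase $a$ is $K_a$ periods of the $a$th schedule and all its calls precede those of later phases. Then, as $\min_aK_a\to\infty$,
\[
\E(\Sch)\sim R\Big(\sum\nolimits_{a=1}^rK_a/(\Lambda^{(a)})^2\Big)^{-1/2}.
\]
\end{theorem}

\begin{proof}
By scaling, we may take $R=1$. Consider an optimal point of (\ref{sdp}). Let $O_a$ be the projection onto the span of the $g_v$ from phases at most $a$, with $O_0=0$. For $v\in V_j$ in phase $a$, (\ref{c}) gives $O_{a-1}g_v=O_{a-1}p_j$.

Apply $O_a-O_{a-1}$ to $u$, to the $p_j$, and to the $g_v$ of phase $a$. The resulting vectors satisfy the hypotheses of Lemma~\ref{geom}, with $c_j$ replaced by $c_j-\ip{O_{a-1}p_j}{u}$. By (\ref{d}), this replacement preserves $\sum_jc_j$. Hence
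\[
\E(\Sch)\le\Big(\frac{\Lambda^{(a)}}{\sqrt{K_a}}+\frac{D_aL}{K_a}\Big)\|(O_a-O_{a-1})u\|
\]
for each $a$. The squares of these norms sum to at most $1$, which gives the asymptotic upper bound.

For the lower bound, put $e_a:=\Lambda^{(a)}/\sqrt{K_a+D_a}$ and $e:=(\sum_ae_a^{-2})^{-1/2}$. Place the feasible points $(u^a,g_v,p_j^a)$ from the proof of Theorem~\ref{periodic} in mutually orthogonal spaces. The vector $u:=\sum_a(e/e_a)u^a$ has norm $1$. For $v\in V_j$ in phase $a$, we have $\ip{g_v}{u}=\ip{p_j^a}{u}=:b_j^a\ge0$, where $\sum_jb_j^a=e$.

Take further orthonormal vectors $\zeta_2,\dots,\zeta_r$, orthogonal to all these spaces. For $v\in V_j$ in phase $a$, set
\begin{gather*}
q_j^a:=\frac1{\sqrt e}\sum_{s=2}^a(b_j^{s-1}-b_j^s)\zeta_s,\qquad
\tilde u:=u+\sqrt e\sum_{s=2}^r\zeta_s,\\
\tilde g_v:=g_v+q_j^a,\qquad \tilde p_j:=p_j^r+q_j^r .
\end{gather*}
Then $\ip{\tilde g_v}{\tilde u}=\ip{\tilde p_j}{\tilde u}=b_j^1$. Condition (\ref{c}) holds because $q_j^a-q_j^r$ involves only the $\zeta_s$ with $s>a$. Condition (\ref{d}) holds because $\sum_jq_j^r=0$. Each squared norm exceeds its bound in (\ref{a}) by at most $re$, which tends to zero. Multiplying all vectors by a common factor $1-o(1)$ therefore gives a feasible point of value $(1-o(1))e$.
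\end{proof}

\subsection{Examples}

Put $\Lambda_i:=(\sum_{j\in J_i}L_j^2)^{1/2}$.

\begin{example}[The schedule of FISM]\label{ex1}
In each period, every client makes one pass, and then all clients communicate. Thus $D=1$. Each pass is a cycle of duration $1$. Conversely, a cycle stays on one client within each period, and its parts in the first and last periods together fill at most one pass. So $y$ is admissible exactly when $\sum_{j\in J_i}y_j^2\le1$ for all $i$, and
\[
\Lambda=\sum\nolimits_i\Lambda_i .
\]
With $L_j=1/m$ and $I_i=m/S$, the optimal error is asymptotic to $R\sqrt{S/(mK)}$. If a call takes unit time, then $K$ rounds take time $T=mK/S$, and this error equals $R/\sqrt T$. Hence splitting the data among more clients does not improve the leading term. It reduces only the remainder in Theorem~\ref{periodic}, which is $mR/(ST)$.
\end{example}

\begin{example}[Slow clients]\label{ex2}
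Let $L_j=\ell_i$ for $j\in J_i$. Client $i$ cycles through its data without pausing, and each call takes time $t_i$. Assume that the pass times $I_it_i$ have a common multiple $\Theta$, which we take as the period. Allow any periodic communication pattern that delivers each answer to all clients in bounded time.

The calls of a chain do not overlap in time, so $y_j=\sqrt{t_i/\Theta}$, $j\in J_i$, is admissible. It is also optimal, by the Cauchy--Schwarz inequality, because the calls of client $i$ in one period impose $\sum_{j\in J_i}y_j^2\le I_it_i/\Theta$. With $T=K\Theta$, we obtain (\ref{straggler}), whatever the network.

If instead every round waits for the slowest pass, Example~\ref{ex1} gives $R\sum_i\ell_i\sqrt{I_i\tau_{\max}/T}$, where $\tau_{\max}=\max_iI_it_i$. The value (\ref{straggler}) remains an asymptotic lower bound when clients choose their data points adaptively or at random. To see this, give client $i$ identical functions and apply the result with one function per client.
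\end{example}

\begin{example}[Changing speeds]\label{ex3}
If all calls are totally ordered and $f_j$ receives $n_j$ calls per period, admissibility means $\sum_jn_jy_j^2\le1$. Thus $\Lambda=(\sum_jL_j^2/n_j)^{1/2}$.

Let $m=2$ and $L_1=L_2=1$. Take $K$ periods with $(n_1,n_2)=(h,1)$ and $K$ periods with $(n_1,n_2)=(1,h)$. If the two kinds alternate, the error is asymptotic to $R\sqrt{2/((h+1)K)}$. If all periods of the first kind come first, Theorem~\ref{series} gives $R\sqrt{(h+1)/(2hK)}$. The second error is larger by a factor of at least $\sqrt h/2$, although each client makes the same number of calls in both schedules.
\end{example}

\section{An Asynchronous Method for the Bilevel Problem}\label{sec4}

Algorithm~\ref{alg1} may need to store and forward all subgradients. When clients of constant speed communicate through a server, a much lighter method attains the leading constant.

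Let $\tau_i$ be the time client $i$ needs to download a vector, make one pass, and upload a vector. The server's computing time is neglected. We define
\[
e(T):=\sum_{i=1}^S\Big(\Lambda_i\sqrt{\frac{\tau_i}{T}}+\frac{\tau_i}{T}\sum_{j\in J_i}L_j\Big).
\]
Algorithm~\ref{alg2} minimizes $F+G$ over $X$, where the convex function $G:\R^n\to\R$ is known only to the server. Its reflections come from Peaceman--Rachford splitting, as used in FedSplit \cite{PW20}. They tolerate delays for the same reason as the wave variables of \cite{NS91}. Each local proximal step is replaced by one step of an incremental iterate $q_i$, which is shared by all the data of client $i$ and is never reset during the run.

\begin{algorithm}[H]
\caption{Asynchronous Incremental Method}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{Input:} $G$, $x_0\in X$, $\rho>0$, and $T>0$.
\State Set $\sigma_j=L_j/\rho$ and $\eta_i=(\rho/\Lambda_i)\sqrt{\tau_i/T}$.
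\State Set $q_i=a_j^1=b_j^0=x_0$ for all $i$ and $j$.
\Statex \textbf{Client $i$}, during $[(k-1)\tau_i,k\tau_i)$, $k=1,2,\dots$:
\For{$j\in J_i$}
\State $x_j^k=P_X\big[(q_i+\eta_i\sigma_ja_j^k)/(1+\eta_i\sigma_j)\big]$.
\State Obtain $g_j^k\in\partial f_j(x_j^k)$.
\State $q_i\gets x_j^k-\eta_ig_j^k$ and $b_j^k=2x_j^k-a_j^k$.
\EndFor
\State Upload $\sum_{j\in J_i}\sigma_jb_j^k$.
\State Before the next pass, download the mean $\bar z_i^k$ of $z(t)$ over this interval, and set $a_j^{k+1}=2\bar z_i^k-b_j^{k-1}$ for $j\in J_i$.
\Statex \textbf{Server}, with $b_j(t):=b_j^{\lfloor t/\tau_i\rfloor}$ for $j\in J_i$:
\State $z(t)=\argmin_{z\in X}\{G(z)+\sum_j\frac{\sigma_j}2\|z-b_j(t)\|^2\}$.
\State \textbf{Output:} $\hat z=\frac1T\int_0^Tz(t)\,dt$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
No client waits for another. The server needs only the uploaded sums, and it recomputes $z(t)$ by one proximal step when an upload arrives. Each data point requires two stored vectors.
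\end{rem}

\begin{theorem}\label{explicit}
Let Assumption~\ref{ass1}(i) hold, and let $X$ be closed and convex. For every $x\in X$, the output of Algorithm~\ref{alg2} satisfies
\[
(F+G)(\hat z)-(F+G)(x)\le\frac12\Big(\rho+\frac{\|x-x_0\|^2}{\rho}\Big)e(T).
\]
\end{theorem}

\begin{proof}
Pick $p_j\in\partial f_j(\hat z)$, and define
\[
U_j(a):=\frac{\sigma_j}4\Big\|a-x-\frac{p_j}{\sigma_j}\Big\|^2,\quad
W_j(b):=\frac{\sigma_j}4\Big\|b-x+\frac{p_j}{\sigma_j}\Big\|^2 .
\]
Whenever $a+b=2y$, expanding the squares gives
\begin{equation}\label{wave}
U_j(a)-W_j(b)=\ip{\sigma_j(a-y)-p_j}{y-x}.
\end{equation}
We abbreviate $U_j^k:=U_j(a_j^k)$ and $W_j^k:=W_j(b_j^k)$.

Consider step $j$ of pass $k$ on client $i$. Let $q$ and $q^+$ be the values of $q_i$ before and after it, and put $y:=x_j^k$. The projection inequality and the update of $q_i$ give
\begin{align*}
\sigma_j\ip{y-a_j^k}{y-x}&\le\frac{\|q-x\|^2-\|y-x\|^2}{2\eta_i},\\
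\ip{g_j^k}{y-x}&\le\frac{\|y-x\|^2-\|q^+-x\|^2}{2\eta_i}+\frac{\eta_iL_j^2}2 .
\end{align*}
By convexity, $f_j(\hat z)+\ip{p_j}{y-\hat z}-f_j(x)\le\ip{g_j^k}{y-x}$. Adding these three inequalities and using (\ref{wave}), we obtain
\begin{multline}\label{client}
f_j(\hat z)-f_j(x)-\ip{p_j}{\hat z-x}\le U_j^k-W_j^k\\
+\frac{\|q-x\|^2-\|q^+-x\|^2}{2\eta_i}+\frac{\eta_iL_j^2}2 .
\end{multline}

At the server, the optimality of $z=z(t)$ gives $G(z)-G(x)\le\sum_j\sigma_j\ip{b_j(t)-z}{z-x}$. By (\ref{wave}) and Jensen's inequality,
\begin{multline}\label{server}
T\Big(G(\hat z)-G(x)+\sum\nolimits_j\ip{p_j}{\hat z-x}\Big)\\
\le\sum_j\int_0^T\big[W_j(b_j(t))-U_j(2z(t)-b_j(t))\big]dt .
\end{multline}
Write $T/\tau_i=K_i+\theta_i$, with $K_i$ an integer and $\theta_i\in[0,1)$. For $j\in J_i$, the mean of $2z(t)-b_j(t)$ over the $k$th interval is $a_j^{k+1}$. Since $U_j$ is convex and nonnegative, the $j$th integral in (\ref{server}) is at most
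\[
\tau_i\sum\nolimits_{k=1}^{K_i}\big(W_j^{k-1}-U_j^{k+1}\big)+\tau_i\theta_iW_j^{K_i}.
\]

Multiply (\ref{client}) by $\tau_i$ for $k\le K_i$, and by $\tau_i\theta_i$ for $k=K_i+1$. This last pass is well defined, although the output does not depend on it. Add all these inequalities to (\ref{server}). The left side becomes $T[(F+G)(\hat z)-(F+G)(x)]$.

Put $\kappa:=\frac12(\rho+\|x-x_0\|^2/\rho)$. For $j\in J_i$, the terms in $U_j$ and $W_j$ telescope to at most
\[
\tau_i(U_j^1+W_j^0)=\frac{\tau_i}2\Big(\sigma_j\|x-x_0\|^2+\frac{\|p_j\|^2}{\sigma_j}\Big)\le\kappa\tau_iL_j .
\]
The remaining terms of client $i$ sum to at most
\[
\frac{\tau_i\|x-x_0\|^2}{2\eta_i}+\frac{T\eta_i\Lambda_i^2}2=\kappa\Lambda_i\sqrt{\tau_iT}.
\]
The total is at most $\kappa Te(T)$, as required.
\end{proof}

With $G=0$ and $\|x-x_0\|\le\rho=R$, the bound is at most $Re(T)$. Its leading term equals the optimal one in Example~\ref{ex1}, where all $\tau_i$ are equal, and in Example~\ref{ex2} with instantaneous messages, where $\tau_i=I_it_i$.

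We finally turn to (\ref{problem}). Algorithm~\ref{alg3} \emph{increases} the regularization parameter until the inner-level value starts to suffer, in the spirit of the discrepancy principle \cite{M66}. For centralized problems, outer-level values no larger than $H^*$ were obtained in \cite{DS23}.

For points with $F(y)\le\ell<F(y')$, let $\operatorname{mix}_\ell(y,y')$ denote $(1-\theta)y+\theta y'$, where $\theta\in[0,1)$ solves $(1-\theta)F(y)+\theta F(y')=\ell$.

\begin{algorithm}[H]
\caption{Selection of the Bilevel Solution}\label{alg3}
\begin{algorithmic}[1]
\State \textbf{Input:} $T>0$, $\bar x=\argmin_XH$, and $R>0$ with $H^*-H(\bar x)\le\mu R^2/2$.
\State Set $\delta=Re(T)$, $\rho_s=2^{-s/2}R$, $T_s=2^{-s/2}T$, and $\lambda_s=4\delta/(\mu\rho_s^2)$.
\State Let $\bar s$ be the least $s\ge1$ with $\rho_s\le2\delta/L$.
\State Get $z_0$ from Algorithm~\ref{alg2} with input $(\lambda_0H,\bar x,\rho_0,T_0)$.
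\State Set $\ell=F(z_0)+2\delta$. If $F(\bar x)\le\ell$, \textbf{return} $\bar x$.
\For{$s=1,\dots,\bar s$}
\State Get $z_s$ from Algorithm~\ref{alg2} with input $(\lambda_sH,z_{s-1},\rho_s,T_s)$.
\State If $F(z_s)>\ell$, \textbf{return} $\operatorname{mix}_\ell(z_{s-1},z_s)$.
\EndFor
\State \textbf{return} $\operatorname{mix}_\ell(z_{\bar s},\bar x)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{bilevel}
Let Assumption~\ref{ass1} hold. The point $\hat x_T\in X$ returned by Algorithm~\ref{alg3} satisfies
\[
F(\hat x_T)-F^*\le5Re(T)\quad\text{and}\quad H(\hat x_T)\le H^* .
\]
The running time is at most $4T+\mathcal O(\tau_{\max}\log(2+T/\tau_{\min}))$, where $\tau_{\max}$ and $\tau_{\min}$ are the largest and smallest $\tau_i$. Moreover, $\hat x_T\to x_H^*$ as $T\to\infty$.
\end{theorem}

\begin{proof}
Since $e(cT)\le e(T)/c$ for $c\in(0,1]$, we have $\rho_se(T_s)\le\delta$. Put $\Phi_s:=F+\lambda_sH$, $\phi_s:=F(z_s)-F^*\ge0$, and $h_s:=H(z_s)-H^*$. We claim that
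\begin{equation}\label{inv}
\phi_s+\lambda_sh_s\le\delta .
\end{equation}
Strong convexity gives $\|x_H^*-\bar x\|\le R$, so the case $s=0$ follows from Theorem~\ref{explicit}.

Suppose that (\ref{inv}) holds for $s-1$. Since $\lambda_s=2\lambda_{s-1}$ and $\phi_{s-1}\ge0$, we get $\Phi_s(z_{s-1})\le\Phi_s(x_H^*)+2\delta$. Let $x$ be the first point of the segment from $z_{s-1}$ to $x_H^*$ with $\Phi_s(x)\le\Phi_s(x_H^*)$. Then $x$ minimizes $\Phi_s$ on $[z_{s-1},x]$, and $\Phi_s(z_{s-1})-\Phi_s(x)\le2\delta$. Strong convexity yields $\|x-z_{s-1}\|^2\le4\delta/(\lambda_s\mu)=\rho_s^2$. Theorem~\ref{explicit}, applied at this $x$, proves (\ref{inv}) for $s$.

In particular, $\phi_0\le\delta+\lambda_0\mu R^2/2=3\delta$, and so
\[
2\delta\le\ell-F^*\le5\delta .
\]
Convexity gives $F(\hat x_T)\le\ell$ at every exit, which proves the inner-level bound.

For the outer level, the first exit is immediate, since $H(\bar x)\le H^*$. At the second exit, convexity and (\ref{inv}) give
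\begin{align*}
\lambda_s(H(\hat x_T)-H^*)&\le2(1-\theta)(\delta-\phi_{s-1})+\theta(\delta-\phi_s)\\
&\le2\delta-(\ell-F^*)\le0 .
\end{align*}

At the third exit, if $\phi_{\bar s}\ge\delta$, then $h_{\bar s}\le0$ and convexity finishes the argument. Otherwise, put $d:=\|\bar x-x_H^*\|$. Then $Ld\ge F(\bar x)-F^*>2\delta$, and the definition of $\theta$ gives
\[
\theta Ld\ge(\ell-F^*)-(1-\theta)\phi_{\bar s}\ge\delta .
\]
Therefore $\theta(H^*-H(\bar x))\ge\theta\mu d^2/2\ge\mu\delta^2/L^2$. On the other hand, (\ref{inv}) gives $(1-\theta)h_{\bar s}\le\delta/\lambda_{\bar s}=\mu\rho_{\bar s}^2/4\le\mu\delta^2/L^2$. By convexity, $H(\hat x_T)\le H^*$.

The runs of Algorithm~\ref{alg2} take total time $\sum_sT_s<4T$. There are at most $\bar s+2$ evaluations of $F$, each taking time $\mathcal O(\tau_{\max})$. Since $e(T)\ge L\tau_{\min}/T$, we have $\bar s=\mathcal O(\log(2+T/\tau_{\min}))$.

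Finally, $e(T)\to0$. So every cluster point of $\hat x_T$ minimizes $F$ over $X$ and has outer-level value at most $H^*$, which means that it equals $x_H^*$. Compactness of $X$ gives convergence.
\end{proof}

\begin{rem}
Take $X=\{x:\|x\|\le R\}$ and $H=\frac\mu2\|\cdot\|^2$. The instances of Lemma~\ref{lower} then satisfy the hypotheses of Theorem~\ref{bilevel}. In the two settings described after Theorem~\ref{explicit}, the inner-level bound is therefore within a factor $10+o(1)$, as $T\to\infty$, of the best dimension-free guarantee for the same running time. This comparison includes methods that ignore $H$ altogether.
\end{rem}

\section{Concluding Remarks}

In this letter, we showed that one semidefinite program gives the dimension-free minimax error of nonsmooth federated optimization, for every fixed schedule that evaluates each function sequentially. For periodic schedules with bounded delays, the leading constant reduces to a program over cycles. This quantifies both the benefit of parallel clients and the cost of slow ones. For clients of constant speed, an explicit method attains the constant and supports bilevel selection at the same order.

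The exact result has three restrictions. The lower bound needs a dimension that is large relative to the schedule. The schedule, including the function evaluated at each call, must be known in advance. Algorithm~\ref{alg1} also places no limit on message size. It would be of interest to find the minimax error when the schedule is revealed only as it unfolds, and to decide whether sums of smooth functions admit a similar characterization.

\begin{thebibliography}{99}\small
\bibitem{MM17} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{BPN26} S. Boontawee, M. Prangprakhon, and N. Nimana, ``Federated incremental subgradient method for convex bilevel optimization problems,'' arXiv:2601.15092, 2026.
\bibitem{NB01} A. Nedi\'c and D. P. Bertsekas, ``Incremental subgradient methods for nondifferentiable optimization,'' \emph{SIAM J. Optim.}, vol. 12, 2001.
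\bibitem{AY19} M. Amini and F. Yousefian, ``An iterative regularized incremental projected subgradient method for a class of bilevel optimization problems,'' in \emph{Proc. Amer. Control Conf.}, 2019.
\bibitem{EQCY} M. Ebrahimi, Y. Qiu, S. Cui, and F. Yousefian, ``Self-tuned regularized federated methods with guarantees for optimal solution selection,'' arXiv:2503.08634, version of July 2026.
\bibitem{ZCXZ24} H. Zhang, L. Chen, J. Xu, and J. Zhang, ``Functionally constrained algorithm solves convex simple bilevel problems,'' arXiv:2409.06530, 2024.
\bibitem{NY83} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{DT16} Y. Drori and M. Teboulle, ``An optimal variant of Kelley's cutting-plane method,'' \emph{Math. Program.}, vol. 160, 2016.
\bibitem{KLMS22} T. Koren, R. Livni, Y. Mansour, and U. Sherman, ``Benign underfitting of stochastic gradient descent,'' in \emph{Proc. NeurIPS}, 2022.
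\bibitem{LZ25} Z. Liu and Z. Zhou, ``Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization,'' in \emph{Proc. ICML}, 2025.
\bibitem{WS16} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{SBBLM18} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{LLZ20} G. Lan, S. Lee, and Y. Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' \emph{Math. Program.}, vol. 180, 2020.
\bibitem{WWSMS18} B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, ``Graph oracle models, lower bounds, and gaps for parallel stochastic optimization,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{TR23} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' arXiv:2305.12387, 2023.
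\bibitem{TR24} A. Tyurin and P. Richt\'arik, ``On the optimal time complexities in decentralized stochastic asynchronous optimization,'' arXiv:2405.16218, 2024.
\bibitem{CH23} S. Colla and J. M. Hendrickx, ``Automatic performance estimation for decentralized optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{DVR24} S. Das Gupta, B. P. G. Van Parys, and E. K. Ryu, ``Branch-and-bound performance estimation programming: A unified methodology for constructing optimal optimization methods,'' \emph{Math. Program.}, vol. 204, 2024.
\bibitem{DT20} Y. Drori and A. B. Taylor, ``Efficient first-order methods for convex minimization: A constructive approach,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{HC72} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 17, 1972.
\bibitem{S58} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.
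\bibitem{PW20} R. Pathak and M. J. Wainwright, ``FedSplit: An algorithmic framework for fast federated optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{NS91} G. Niemeyer and J.-J. E. Slotine, ``Stable adaptive teleoperation,'' \emph{IEEE J. Ocean. Eng.}, vol. 16, 1991.
\bibitem{M66} V. A. Morozov, ``On the solution of functional equations by the method of regularization,'' \emph{Soviet Math. Dokl.}, vol. 7, 1966.
\bibitem{DS23} L. Doron and S. Shtern, ``Methodology and first-order algorithms for solving nonsmooth and non-strongly convex bilevel optimization problems,'' \emph{Math. Program.}, vol. 201, 2023.
\end{thebibliography}
\end{document}
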